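# The Sample Cost of Mitigating Accuracy Disparity in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chi, Tian, Gordon and Zhao (2021) reduce accuracy disparity in regression by making predictions independent of the group given the label. Such a predictor has an error gap of at most a constant times the total variation distance $\tau$ between the groups' label marginals. We determine how much of this guarantee any algorithm can deliver from data. The learner must come within $\varepsilon$ of the best conditionally invariant predictor in a class and have error gap at most $C\tau+\varepsilon$. Its output need not be invariant. For labels with $K$ values and classes of bounded size, we find the minimax $\varepsilon$ up to constant factors, for every sample size, every $K$ and every $C\ge1$. For small fixed $\varepsilon$, the necessary and sufficient sample size is of order

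$$\operatorname{median}\Big\{K^{2/3},\ \frac{K}{C\log(e+K^{1/3}/C)},\ K^{6/7}\Big\}.$$

Thus the constant in the guarantee can be improved to $1$ at no cost in rate, and weakening it by any factor up to $K^{1/7}/\log K$ saves nothing. For continuous labels, no sample size suffices in the worst case.

## 1 Introduction

A regression model can be accurate on average and still serve one demographic group much worse than another. Chi et al. (2021) trace this disparity to two sources: the groups have different label distributions, and they have different representations at the same label. Only the second is under the learner's control. Removing it yields a *conditionally invariant* predictor, whose error gap is bounded by a multiple of the distance between the label marginals.

In regression there are too many label values to align the representations one value at a time. Chi et al. therefore align the joint distribution of representation and label, and analyze the resulting games at the population level. This leaves open whether the cost of conditioning has been avoided. There is reason to hope so. The error gap is a difference of two means, which can be estimated at rate $n^{-1/2}$ however many values the label takes. Moreover, a learner who cares only about the gap never has to achieve or verify invariance.

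**Our Contributions.** We show that the cost is unavoidable, and we determine it.

- We prove a lower bound for every algorithm that matches the accuracy of conditional invariance and its disparity guarantee up to a factor $C$ (Theorem 3.1). It holds for a class of two predictors, with a known Bayes predictor and an unrestricted output.
- We give an algorithm that attains this bound, including its logarithmic factor (Theorem 3.2).
- We deduce three regimes of sample size as $C$ varies, and an impossibility result for continuous labels (Section 4). At high precision, the guarantee is polynomially cheaper than testing conditional invariance.

The main step is a pair of priors that samples cannot tell apart. Under one, the Bayes predictor is exactly invariant. Under the other, its error gap is more than $C$ times what the label marginals can explain.

## 2 Preliminaries

**Notation.** Let $X$ be the input, $Y$ the label and $A\in\{0,1\}$ the group. We write $\mathcal D_a$ for the law of $(X,Y)$ in group $a$, and $\mathcal D$ for the joint law that gives the groups equal weight. For a predictor $h$, let

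$$\mathrm{Err}_a(h)=\mathbb E_{\mathcal D_a}(h(X)-Y)^2,\qquad \mathrm{Err}=\tfrac12(\mathrm{Err}_0+\mathrm{Err}_1),\qquad \Delta=|\mathrm{Err}_0-\mathrm{Err}_1|.$$

Put $\tau=d_{\mathrm{TV}}(\mathcal D_0(Y),\mathcal D_1(Y))$. We call $h$ *invariant* if $h(X)\perp A\mid Y$. Any function of a conditionally invariant representation is invariant. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, unless a subscript shows a dependence.

**Assumption 2.1.** Labels and predictions lie in $[-\frac12,\frac12]$.

This is the boundedness assumption of Chi et al., rescaled so that the loss lies in $[0,1]$. For invariant predictors, their bound then reads $\Delta(h)\le2\tau$.

**Problem Setup.** Let $\mathcal H$ be a finite class that contains a constant predictor. A learner receives independent examples from each group and outputs a predictor $\hat h$, which need not belong to $\mathcal H$.

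**Definition 2.1.** For $C\ge1$, a predictor $\hat h$ is *$(C,\varepsilon)$-good* if

$$\mathrm{Err}(\hat h)\le\min_{h\in\mathcal H\text{ invariant}}\mathrm{Err}(h)+\varepsilon\qquad\text{and}\qquad\Delta(\hat h)\le C\tau+\varepsilon .$$

For a sample size $n$ and a number of labels $K$, define

$$m=\min\{n,K\},\qquad \rho=\frac{\sqrt m}{K},\qquad t=\frac1{C\sqrt\rho},\qquad \Lambda=\log(e+t).$$

The rate in our theorems is

$$r(n,K,C)=\min\Big\{1,\ \frac1{\sqrt n}+\frac{K\lambda_*}{n}\Big\},\qquad \lambda_*=\operatorname{median}\Big\{\rho^{1/2},\ \frac1{C\Lambda},\ \rho^{1/4}\Big\}.$$

## 3 Main Results

We begin with a population bound, then state the lower bound, and then describe an algorithm that matches it. All proofs are in the appendix.

### 3.1 Bounds on the Attainable Error Gap

Fix $h$ and set $G=1-2A$ and $B=2(h(X)-Y)^2-1$. Both lie in $[-1,1]$. Let

$$\alpha_y=\mathbb E[G\mid Y=y],\qquad \beta_y=\mathbb E[B\mid Y=y],\qquad \kappa_y=\operatorname{Cov}(G,B\mid Y=y).$$

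**Proposition 3.1.** *We have $\tau=\mathbb E|\alpha_Y|$ and*

$$\Delta(h)=\big|\mathbb E[\alpha_Y\beta_Y+\kappa_Y]\big|\le\tau+|\mathbb E\kappa_Y|.$$

*Every invariant $h$ satisfies $\Delta(h)\le\tau$, and the constant $1$ cannot be reduced.*

**Remark.** The error decomposition of Chi et al. uses the difference of conditional mean predictions as its second term, and needs a correction in that form. Suppose $Y\equiv0$, and the prediction is $0$ in one group and uniform on $\{\pm\frac12\}$ in the other. Both of their terms vanish, yet $\Delta=\frac14$. Proposition 3.1 confirms their conclusion for invariant predictors, which is the case studied here.

A $(1,0)$-good predictor therefore always exists. The next theorem limits how closely a learner can approach this. Let $\mathcal H_0=\{x\mapsto0,\ x\mapsto x\}$ on the input space $[-\frac12,\frac12]$.

**Theorem 3.1.** *Let $n\ge1$, $K\ge2$ and $C\ge1$. Suppose that a learner uses $n$ examples per group and, on every distribution with at most $K$ labels, outputs a $(C,\varepsilon)$-good predictor for $\mathcal H_0$ with probability at least $3/4$. Then*

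$$\varepsilon\gtrsim r(n,K,C).$$

*This holds even if the label set is known, the likelihood ratio of the label marginals lies in $[\frac19,9]$, and the output may be randomized and may use $A$ at prediction time.*

**Geometric Interpretation.** In the hard instances, the feature is a copy of the label that is sometimes missing. Each label carries a $2\times2$ table of group against missingness. The table is described by the means $\alpha,\beta$ of the two signs and the mean $\gamma$ of their product. Invariance places every table on the saddle $\gamma=\alpha\beta$. Equal label marginals place every table on the plane $\alpha=0$.

A set of $k$ examples with the same label estimates polynomials of degree $k$ in the table. Pairs estimate $\alpha^2$, which detects departures from the plane. Triples estimate $\gamma(\gamma-\alpha\beta)$, which is zero on the saddle and equals $\gamma^2$ on the plane. Quadruples estimate $(\gamma-\alpha\beta)^2$.

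Our construction cancels the signals from pairs and triples by adding a few heavier labels off the plane. Their total mass is only a $1/C$ fraction of the error gap. Their tables lie so close to the saddle that they do not increase the order of the quartic signal.

### 3.2 Algorithm Design

The algorithm screens each $h\in\mathcal H$ with a statistic $T(h)$ and minimizes empirical error among the survivors. The statistic should be small when $h$ is invariant, and a small value should imply that $\Delta(h)$ is not much larger than $C\tau$.

A *batch* consists of $\mathrm{Poi}(n/2)$ examples from each group. List the $N_y$ examples with label $y$ in random order as $(G_{y,i},B_{y,i})$. For $i\le N_y/2$, let

$$\hat\kappa_{y,i}=\tfrac12(G_{y,2i-1}-G_{y,2i})(B_{y,2i-1}-B_{y,2i}),$$

and let $\bar\kappa_y$ be the average of these numbers. Frequent labels are handled by the signed sum

$$S=\frac1n\sum_{y:N_y\ge2}N_y\bar\kappa_y .$$

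This sum misses the labels that are seen only once. There are two ways to account for them.

**Quartic Variant.** The first checks that rare labels carry little conditional dependence. Take $\lambda=\rho^{1/4}$ and

$$Q=\frac1n\sum_{y:N_y\ge4}\hat\kappa_{y,1}\hat\kappa_{y,2},\qquad T=|S|+\frac{24\,Q}{\lambda^3}.$$

**Quadratic Variant.** The second checks that rare labels have enough group imbalance to cover their contribution to the gap. It applies when $C\ge2$. Take $\lambda=\sqrt\rho+8/(C\Lambda)$ and $L=\Lambda/4$. Write

$$\phi(x)=\frac{\sin^2\sqrt x}{x}=\sum_{j\ge0}\phi_jx^j,\qquad \phi_j=\frac{2(-4)^j}{(2j+2)!}.$$

Set $T=|U|-V/\lambda$, where

$$U=S+\frac1n\sum_{y:N_y=1}G_{y,1}B_{y,1}+\frac1n\sum_{y:N_y\ge2}N_y!\,\phi_{N_y-1}L^{N_y-1}G_{y,1}B_{y,2},$$

$$V=\frac1n\sum_{y:N_y\ge2}N_y!\,\phi_{N_y-2}L^{N_y-2}G_{y,1}G_{y,2}.$$

**Lemma 3.1.** *Suppose that $Y$ takes at most $K$ values. In either variant, each $h$ has a deterministic number $\bar T(h)$ such that:*

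1. *$\bar T(h)\le K\lambda/n$ if $h$ is invariant;*
2. *$\Delta(h)\le C\tau+\bar T(h)+K\lambda/n$;*
3. *$\big(\mathbb E(T(h)-\bar T(h))^2\big)^{1/2}\lesssim n^{-1/2}+K\lambda/n$.*

The algorithm uses the applicable variant with the smaller $\lambda$, and sets $\theta=c_1(n^{-1/2}+K\lambda/n)$ for a large absolute constant $c_1$. It keeps the constant predictor and every $h$ whose median of $T(h)$ over $R$ batches is at most $2\theta$. It returns the survivor with the least empirical error on $nR$ fresh examples per group.

**Theorem 3.2.** *Let $0<\delta<1$. With $R=O(\log(2|\mathcal H|/\delta))$, the algorithm uses $O(nR)$ examples per group. On every distribution with at most $K$ labels, its output is $(C,O(r(n,K,C)))$-good with probability at least $1-\delta$.*

*In particular, when $|\mathcal H|=2$, some learner achieves $\varepsilon\lesssim r(n,K,C)$ with probability $3/4$ from $n$ examples per group. Hence Theorem 3.1 is tight.*

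## 4 Sample Size Regimes

Let $n^*(K,C,\varepsilon)$ be the least $n$ for which a learner as in Theorem 3.1 exists.

**Corollary 4.1.** *There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$n^*\asymp_\varepsilon\operatorname{median}\Big\{K^{2/3},\ \frac{K}{C\log(e+K^{1/3}/C)},\ K^{6/7}\Big\},$$

$$n^*\asymp_C\ \frac1{\varepsilon^2}+\min\Big\{\frac{K^{6/7}}{\varepsilon^{8/7}},\ \frac{K^{7/8}}{\varepsilon}\Big\}.$$

For fixed $\varepsilon$ and large $K$, the first formula gives three regimes.

| Factor in the guarantee | Order of the sample size |
|---|---|
| $1\le C\le K^{1/7}/\log K$ | $K^{6/7}$ |
| $K^{1/7}/\log K\le C\le K^{1/3}$ | $K/\big(C\log(e+K^{1/3}/C)\big)$ |
| $C\ge K^{1/3}$ | $K^{2/3}$ |

The guarantee of Chi et al. has $C=2$ and falls in the first row. The last row shows that no choice of $C$ removes the dependence on $K$. For continuous labels, even a much weaker guarantee is out of reach.

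**Corollary 4.2.** *There is an absolute $c>0$ with the following property. For every $n$ and every learner for $\mathcal H_0$ using $n$ examples per group, there is a distribution with infinitely differentiable label densities on which, with probability more than $1/4$, one of these failures occurs:*

- *$\mathrm{Err}(\hat h)$ exceeds the error of an invariant member of $\mathcal H_0$ by more than $c$;*
- *the label marginals are identical and $\Delta(\hat h)>c$.*

This applies to joint alignment with any discrepancy and any architecture. A finite-sample version of its population guarantee needs a further assumption, such as a quantitative smoothness bound.

## 5 Related Work

**Fair Representation.** Conditional invariance is the representation form of equalized odds (Hardt et al., 2016). Its population consequences in classification are studied by Zhao et al. (2020) and Tachet des Combes et al. (2020). Proposition 3.1 is an elementary decomposition in the same spirit as theirs and that of Chi et al. (2021). Xu (2026) characterizes the frontier between utility and conditional mutual information. The benchmark in Definition 2.1, the best exactly fair member of a class, comes from Woodworth et al. (2017), who treat binary labels and ask for approximate equalized odds.

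**Fair Regression.** Tang and Zhang (2022) ask when nontrivial invariant regressors exist. Our obstruction is statistical, and occurs even when the Bayes predictor is invariant. Fallah et al. (2025) study the finite-sample trade-off between error and error disparity. In our problem the permitted disparity depends on the unknown distance $\tau$, and the benchmark depends on an unknown conditional independence.

**Distribution Testing.** The closest results concern two testing problems.

Canonne et al. (2018) show that testing the conditional independence of two bits given a $K$-valued variable takes

$$\Theta\big(\max\{\sqrt K/\varepsilon^2,\ \min\{K^{7/8}/\varepsilon,\ K^{6/7}/\varepsilon^{8/7}\}\}\big)$$

samples. The exponents $6/7$ and $7/8$, the quartic statistic, and the method of matching three moments behind heavy background cells come from their work, which builds on Diakonikolas and Kane (2016). Their lower bound does not imply ours, because our learner may accept a dependent predictor whenever $C\tau$ covers its gap. The two problems also have different rates: the term $\sqrt K/\varepsilon^2$ is absent from Corollary 4.1, so the guarantee is cheaper when $\varepsilon\ll K^{-3/8}$.

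Testing whether two label marginals are equal takes $\Theta(K^{2/3})$ samples at constant distance (Chan et al., 2014). Canonne et al. (2022) show that a tolerance of order $1/C$ adds a term between $K/(C\log K)$ and $K/C$. These lower bounds do not imply ours either, because our learner also sees the losses. For constant $C$, it needs $K^{6/7}$ examples where the tolerant tester needs $\Omega(K/\log K)$. Theorem 3.1 requires one pair of priors that defeats both kinds of test and every combination of them.

We also borrow several tools. The statistic $S$ is of the type introduced by Mantel and Haenszel (1959). The weights in $U$ and $V$ adapt the smoothing idea of Orlitsky et al. (2016), and the use of moment matching for Poisson mixtures follows Wu and Yang (2016). Zeng et al. (2024) study treatment effect estimation with many discrete strata, where consistency requires nearly linear sample size. Corollary 4.2 is analogous to the hardness theorem of Shah and Peters (2020). In our version, the alternative has $A$ independent of $Y$ and a constant marginal error gap.

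## 6 Conclusion

We determined the minimax rate at which the accuracy and disparity guarantees of conditional invariance can be obtained together from data. With $K$ label values, the guarantee of Chi et al. costs $\Theta(K^{6/7})$ examples at fixed precision, and no multiplicative relaxation brings the cost below order $K^{2/3}$. The rate is tight in $n$, $K$ and $C$ for classes of bounded size. We do not claim that the factor $\log|\mathcal H|$ is optimal, and we leave open the rates under quantitative smoothness assumptions.

## References

- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. STOC, 2018. arXiv:1711.11560.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022. arXiv:2106.13414.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
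- J. Chi, Y. Tian, G. Gordon and H. Zhao. Understanding and mitigating accuracy disparity in regression. ICML, 2021. arXiv:2102.12013.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
- A. Fallah, M. Jordan and A. Ulichney. The statistical fairness-accuracy frontier. arXiv:2508.17622, 2025.
- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. J. National Cancer Institute, 1959.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.
- R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Annals of Statistics, 2020.
- R. Tachet des Combes, H. Zhao, Y.-X. Wang and G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. NeurIPS, 2020.
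- Z. Tang and K. Zhang. Attainability and optimality: The equalized odds fairness revisited. CLeaR, 2022.
- B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro. Learning non-discriminatory predictors. COLT, 2017.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Information Theory, 2016.
- S. Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.
- Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- H. Zhao, A. Coston, T. Adel and G. Gordon. Conditional learning of fair representations. ICLR, 2020.

# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 3.1

The groups have equal weight, so $\mathcal D_0(Y)$ and $\mathcal D_1(Y)$ have densities $1+\alpha_y$ and $1-\alpha_y$ with respect to $\mathcal D(Y)$. Hence $\tau=\mathbb E|\alpha_Y|$. Also

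$$\mathrm{Err}_0(h)-\mathrm{Err}_1(h)=\mathbb E[GB]=\mathbb E[\alpha_Y\beta_Y+\kappa_Y].$$

The inequality follows from $|\beta_y|\le1$. If $h$ is invariant, then $B\perp G\mid Y$, so $\kappa_Y=0$. Finally, if $Y\in\{\pm\frac12\}$ and $h\equiv\frac12$, the loss is $\mathbf 1\{Y=-\frac12\}$ and $\Delta(h)=\tau$. ∎

### A.2 Proof of Theorem 3.1

Fix a learner as in the theorem.

**Step 1: The instances.** A *table* is a triple $u=(\alpha,\beta,\gamma)$ with $|\alpha|,|\beta|\le\frac12$ such that

$$p_u(g,w)=\tfrac14(1+\alpha g+\beta w+\gamma gw),\qquad g,w\in\{\pm1\},$$

is nonnegative. It is a *product table* if $\gamma=\alpha\beta$, and its entries are then at least $1/16$. Write $o=(0,0,0)$. A *cell* is a pair $(s,u)$ of an intensity $s\ge0$ and a table $u$.

Fix distinct numbers $y_0,\dots,y_J\in[\frac14,\frac12]$. Cells $(s_j,u_j)_{j=0}^J$ with $s_0>0$ define a distribution as follows. In the group with $G=g$:

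- draw $(j,W)$ with probability proportional to $s_jp_{u_j}(g,W)$;
- set $Y=\pm y_j$ with an independent uniform sign;
- set $X=Y$ if $W=1$, and $X=0$ otherwise.

Since $|\alpha|\le\frac12$, the two groups' weights in any cell are within a factor $3$ of each other, and so are their normalizing constants. The likelihood ratio of the label marginals therefore lies in $[\frac19,9]$.

Let $h^*(x)=x$. If all tables are product tables, then $W\perp G\mid Y$, so $h^*$ is invariant. In every instance $\mathbb E[Y\mid X,A]=X$. Hence every predictor $h$, including one that is randomized or uses $A$, satisfies

$$\mathrm{Err}_a(h)=\mathrm{Err}_a(h^*)+\mathbb E_{\mathcal D_a}(h-X)^2 .$$

With $\mathcal E(h)=\mathbb E_{\mathcal D}(h-X)^2$, this gives

$$\mathrm{Err}(h)=\mathrm{Err}(h^*)+\mathcal E(h),\qquad \Delta(h)\ge\Delta(h^*)-2\mathcal E(h).\tag{1}$$

**Step 2: The term $n^{-1/2}$.** Take a single cell with $y_0=\frac12$. Let $\mathcal D$ have table $o$, and let $\mathcal D'$ have table $(0,0,\gamma)$ with $\gamma=1/(4\sqrt n)$. Both have $\tau=0$. Under $\mathcal D$ the predictor $h^*$ is invariant, and under $\mathcal D'$ its gap is $\gamma/4$.

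A predictor that is good for $\mathcal D$ has $\mathcal E\le\varepsilon$ under $\mathcal D$. Since $\mathcal D'\le2\mathcal D$, it has $\mathcal E\le2\varepsilon$ under $\mathcal D'$. By (1), its gap under $\mathcal D'$ is at least $\gamma/4-4\varepsilon$. So if $\varepsilon<\gamma/20$, no predictor is good for both, and the two laws of the sample must be at total variation distance at least $1/2$.

However, their Kullback–Leibler divergence is at most $2n\gamma^2$, so Pinsker's inequality bounds the distance by $1/4$. Therefore

$$\varepsilon\ge\frac1{80\sqrt n}.\tag{2}$$

As $\lambda_*\le1$, this proves the theorem when $K$ is below any fixed absolute constant. From now on $K$ is larger than such a constant, and $J=\lfloor K/2\rfloor-1\ge K/4$.

**Step 3: Two cancellation lemmas.** To a cell $(s,u)$, attach four independent counts $N(g,w)\sim\mathrm{Poi}(sp_u(g,w))$. Their generating function at $z\in\mathbb C^4$ is $e^{s\ell_u}$, where

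$$\ell_u=\sum_{g,w}p_u(g,w)(z_{gw}-1)=x_0+\alpha x_1+\beta x_2+\gamma x_3$$

and $(x_0,x_1,x_2,x_3)=\frac14\sum_{g,w}(1,g,w,gw)(z_{gw}-1)$.

Let $\|\cdot\|$ be the supremum norm on the polydisc $\{|z_{gw}|\le3\}$. Then $\|x_i\|\le4$, and $\|\ell_u\|\le4$ for every table. For a signed measure $\sigma$ on cells, write $\Phi_\sigma=\int e^{s\ell_u}\,d\sigma$.

The first lemma isolates one Taylor coefficient in $s$, using intensities that are typically of order $1/L$.

**Lemma A.1.** *For $L\ge1$ and $k\in\{2,3\}$, there is a real signed measure $\nu_k$ on $[0,\infty)$ such that*

$$\int s^je^{4s}\,d|\nu_k|\lesssim L^{k-j}\quad(j=0,1,4),\qquad \sup_{x\in\mathbb C,\,|x|\le4}\Big|\int e^{sx}\,d\nu_k-\frac{x^k}{k!}\Big|\lesssim e^{-L}.$$

*Proof.* Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$. Let $\Omega=\sqrt{40L}$. For $0\le i\le3$, define

$$q_i(v)=\frac1{2\pi}\int\chi(\xi/\Omega)\frac{(-\xi^2)^i}{(2i)!}\cos(\xi v)\,d\xi .$$

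Then $q_i(v)=\Omega^{2i+1}\tilde q_i(\Omega v)$ for a fixed Schwartz function $\tilde q_i$. Hence $\int v^{2j}|q_i|\,dv\lesssim L^{i-j}$ for $j\le4$.

Let $p\in\mathbb C$ satisfy $|p-5|\le4$. Then $|p|\ge1$ and $\operatorname{Re}(1/p)\ge1/9$. The Fourier transform of $F(v)=e^{-pv^2}$ is $\hat F(\xi)=\sqrt{\pi/p}\,e^{-\xi^2/(4p)}$, so $|\hat F(\xi)|\le\sqrt\pi e^{-\xi^2/36}$. By Fubini's theorem,

$$\int Fq_i\,dv=\frac1{2\pi}\int\chi(\xi/\Omega)\frac{(-\xi^2)^i}{(2i)!}\hat F(\xi)\,d\xi .$$

Without the cutoff, the right side equals $F^{(2i)}(0)/(2i)!=(-p)^i/i!$. The cutoff changes it by at most a constant times

$$\int_{|\xi|>\Omega}\xi^{2i}e^{-\xi^2/36}\,d\xi\lesssim e^{-\Omega^2/40}=e^{-L}.$$

Let $\nu_k$ be the image under $s=v^2$ of the signed measure

$$e^{-5v^2}\sum_{i=0}^k\frac{5^{k-i}}{(k-i)!}\,q_i(v)\,dv .$$

The moment bounds follow from those for $q_i$ and from $L\ge1$. Taking $p=5-x$ gives

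$$\int e^{sx}\,d\nu_k=\sum_{i=0}^k\frac{5^{k-i}(x-5)^i}{(k-i)!\,i!}+O(e^{-L})=\frac{x^k}{k!}+O(e^{-L}).\qquad∎$$

The negative part of our correction will go into the invariant prior, so it must be supported on product tables. The second lemma arranges this. It represents any cubic form by a signed measure $\omega$, and supplies a measure $\zeta$ that offsets the forbidden negative weights while barely changing the generating function.

**Lemma A.2.** *Fix a real cubic form $P(x_0,\dots,x_3)$. For all sufficiently small $\eta>0$, there are finitely supported signed measures $\omega,\zeta$ on tables with the following properties, where the constants depend only on $P$:*

1. *$\int\ell_u^3\,d\omega=P$, $\ \int d|\omega|\lesssim1/\eta$ and $\int d|\zeta|\lesssim1$;*
2. *$\zeta\ge\eta|\omega|$ on the set of non-product tables;*
3. *$\|\int e^{s\ell_u}\,d\zeta\|\lesssim\eta^2s^4e^{4s}$ for every $s\ge0$.*

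*Proof.* We first show that the forms $\ell_v^3$ and $3\ell_v^2x_3$, over all product tables $v$, span the real cubic forms. Suppose a linear functional $\Psi$ annihilates them. The polynomial

$$f(\alpha,\beta,\gamma)=\Psi\big((x_0+\alpha x_1+\beta x_2+\gamma x_3)^3\big)$$

has degree at most $3$. Both $f$ and $\partial_\gamma f$ vanish at $(\alpha,\beta,\alpha\beta)$ for $(\alpha,\beta)$ in a square, and hence for all $(\alpha,\beta)$. Expanding in $\gamma$ around $\alpha\beta$ shows that $(\gamma-\alpha\beta)^2$ divides $f$. This divisor has degree $4$, so $f=0$. The coefficients of $f$ are nonzero multiples of the values of $\Psi$ on the cubic monomials, so $\Psi=0$.

Choose a basis from these forms, and let $v_1,v_2,\dots$ be the finitely many distinct product tables it involves. For $\eta\le\frac14$, the points $v_i^\pm=v_i\pm(0,0,\eta)$ are distinct non-product tables. Put

$$d_i=\frac{\delta_{v_i^+}-\delta_{v_i^-}}{2\eta},\qquad\text{so that}\qquad\int\ell_u^3\,d\,d_i=3\ell_{v_i}^2x_3+\eta^2x_3^3 .$$

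For small $\eta$, adding $\eta^2x_3^3$ to the basis elements of the second kind leaves a basis, with a uniformly bounded inverse matrix. So every real cubic form $F$ equals $\int\ell_u^3\,d\omega[F]$ for some

$$\omega[F]=\sum_i\big(a_i(F)\,\delta_{v_i}+b_i(F)\,d_i\big),$$

with coefficients bounded independently of $\eta$. Take $\omega=\omega[P]$. With $F_0=6x_3^2\sum_i\ell_{v_i}$, define

$$\zeta_0=\sum_i\big(\delta_{v_i^+}+\delta_{v_i^-}-2\delta_{v_i}\big)-\eta^2\omega[F_0].$$

The weight of $\zeta_0$ at $v_i^\pm$ is $1\mp\eta\,b_i(F_0)/2$, which is at least $\frac12$ for small $\eta$. The weight of $\eta|\omega|$ there is $|b_i(P)|/2$. Hence a sufficiently large constant multiple $\zeta$ of $\zeta_0$ satisfies properties 1 and 2.

Since $(\ell+\eta x_3)^3+(\ell-\eta x_3)^3-2\ell^3=6\eta^2\ell x_3^2$, we have $\int\ell_u^3\,d\zeta_0=0$ as a polynomial. Differentiating in $x_0$ shows that $\int\ell_u^j\,d\zeta_0=0$ for all $j\le3$.

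Now let $j\ge4$. The segment from $v_i^-$ to $v_i^+$ consists of tables, and along it $\|\partial_\gamma\ell_u^j\|\le j4^j$ and $\|\partial_\gamma^2\ell_u^j\|\le j^24^j$. Writing the first and second differences as integrals of these derivatives gives $\|\int\ell_u^j\,d\zeta_0\|\lesssim\eta^2j^24^j$. Property 3 follows by summing the exponential series, because $j^2/j!\le1/(j-4)!$ for $j\ge4$. ∎

**Step 4: The two priors.** For $0<\lambda\le1$, define positive measures on cells by

$$\pi_1=\delta_{(\lambda,(0,0,\frac14))}+\tfrac14\,\delta_{(2\lambda,(0,0,-\frac14))},$$

$$\pi_0=\tfrac12\sum_{a=\pm1/2}\Big[\delta_{(\lambda,(a,a,\frac14))}+\tfrac14\,\delta_{(2\lambda,(a,-a,-\frac14))}\Big].$$

All tables of $\pi_0$ are product tables, and all tables of $\pi_1$ have $\alpha=\beta=0$. Direct computation gives

$$\Phi_{\pi_1-\pi_0}=e^{\lambda(x_0+x_3/4)}\Big(1-\cosh\tfrac{\lambda(x_1+x_2)}2\Big)+\tfrac14e^{2\lambda(x_0-x_3/4)}\big(1-\cosh(\lambda(x_1-x_2))\big).$$

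So there is a fixed real cubic form $P_0$ such that, uniformly on the polydisc,

$$\Phi_{\pi_1-\pi_0}=-\tfrac{\lambda^2}4(x_1^2+x_2^2)+\lambda^3P_0+O(\lambda^4).\tag{3}$$

Let $c_0>0$ be a small absolute constant. None of the implied constants in this step depend on $c_0$. We give two choices of $\lambda$ and of a signed measure $\sigma$ on cells. In each, the negative part $\sigma_-$ is supported on product tables, and

$$\|\Phi_{\pi_1-\pi_0+\sigma}\|\lesssim c_0^2\rho,\qquad\int d|\sigma|\lesssim c_0^2,\qquad\int s\,d|\sigma|\lesssim\frac{c_0\lambda}{C}.\tag{4}$$

*Choice (a).* Take $\lambda=c_0\sqrt\rho$ and $\sigma=0$. Then (4) follows from (3).

*Choice (b).* Take

$$\lambda=c_0\min\Big\{\rho^{1/4},\frac1{C\Lambda}\Big\},\qquad L=2\Lambda,\qquad\eta=\lambda L\le\frac{2c_0}C .$$

Let $\nu_2,\nu_3$ be given by Lemma A.1, and let $\omega,\zeta$ be given by Lemma A.2 for $P=-6P_0$. The measure

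$$\omega_2=\sum_{a=\pm1/2}\big(\delta_{(a,0,0)}+\delta_{(0,a,0)}\big)-4\delta_o$$

is supported on product tables and satisfies $\frac12\int\ell_u^2\,d\omega_2=\frac14(x_1^2+x_2^2)$. Define

$$\sigma=\lambda^2\,\nu_2\otimes\omega_2+\lambda^3\,\nu_3\otimes\omega+\frac{\lambda^3}\eta\,|\nu_3|\otimes\zeta .$$

By property 2 of Lemma A.2, $\sigma$ is nonnegative on cells with non-product tables. The three terms of $\sigma$ contribute to $\Phi_\sigma$, respectively,

$$\tfrac{\lambda^2}4(x_1^2+x_2^2)+O(\lambda^2e^{-L}),\qquad-\lambda^3P_0+O\Big(\frac{\lambda^3}\eta e^{-L}\Big),\qquad O\Big(\frac{\lambda^3}{\eta}\cdot\frac{\eta^2}L\Big)=O(\lambda^4).$$

Since $\lambda^3/\eta\le\lambda^2$, adding (3) gives

$$\|\Phi_{\pi_1-\pi_0+\sigma}\|\lesssim\lambda^4+\lambda^2e^{-L}.$$

Here $\lambda^4\le c_0^4\rho$. Also $\lambda\le c_0/C$ and $e^{-L}\le t^{-2}=C^2\rho$, so $\lambda^2e^{-L}\le c_0^2\rho$. Finally,

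$$\int d|\sigma|\lesssim\lambda^2L^2+\frac{\lambda^3L^3}\eta=2\eta^2,\qquad\int s\,d|\sigma|\lesssim\lambda^2L+\frac{\lambda^3L^2}\eta=2\lambda\eta .$$

This proves (4).

For either choice, put $\sigma_1=\sigma_+$ and $\sigma_0=\sigma_-$. Let $\mathcal B$ be the law of the *background* cell $(s,o)$ with $s\sim\mathrm{Exp}(1)$. For $i\in\{0,1\}$, define the probability measure

$$\Pi_i=\tfrac14\pi_i+\tfrac14\sigma_i+\frac m{2K}\,\mathcal B+w_i\,\delta_{(0,o)} ,$$

where $w_i$ is the remaining mass. By (4), $w_i\ge0$ when $c_0$ is small.

Under *prior $i$*, cells $1,\dots,J$ are drawn independently from $\Pi_i$, and cell $0$ is $(1000n,o)$. Every resulting instance has at most $K$ labels. Under prior $0$, the predictor $h^*$ is always invariant.

**Step 5: The priors are indistinguishable.** Let $M_i$ be the law on $\mathbb N^4$ of the counts of a cell drawn from $\Pi_i$, and write $\Phi=\Phi_{\pi_1-\pi_0+\sigma}$. The generating function of $M_1-M_0$ is $\frac14(\Phi(z)-\Phi(\mathbf 1))$. Parseval's identity on the torus of radius $3$ gives

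$$\sum_{k\in\mathbb N^4}(M_1(k)-M_0(k))^2\,9^{|k|}\le\|\Phi\|^2,$$

where $|k|$ is the sum of the coordinates of $k$.

A background cell has total count $j$ with probability $2^{-j-1}$, and the total is split by a uniform multinomial. Hence $M_0(k)\ge\frac m{4K}8^{-|k|}$. It follows that

$$J\,\chi^2(M_1\|M_0)\le\frac K2\cdot\frac{4K}m\,\|\Phi\|^2=\frac{2\|\Phi\|^2}{\rho^2}.$$

By (4), this is at most $0.02$ for small $c_0$. The counts of cell $0$ have the same law under both priors. So the laws of the full array of counts are at total variation distance at most

$$\tfrac12\sqrt{e^{0.02}-1}<0.1.\tag{5}$$

**Step 6: Under prior 1, the labels do not explain the gap.** Record which summand of $\Pi_1$ produced each cell, and call the cells produced by $\frac14\sigma_1$ *correction cells*. Let $I'$ be their total intensity. Let $I$ be the total intensity of the other cells, including cell $0$, and let $Z=\sum_jy_j^2s_j\gamma_j$, summed over those other cells.

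First delete the correction cells. All remaining tables have $\alpha=\beta=0$, so each group has normalizing constant $I/2$, and the label marginals coincide. The error of $h^*$ in the group with $G=g$ is

$$\frac1{2I}\sum_jy_j^2s_j(1-\gamma_jg),$$

so its gap is $|Z|/I$.

Restoring the correction cells moves each group's distribution by at most $2I'/I$ in total variation. Thus $\tau\le4I'/I$ and $\Delta(h^*)\ge(Z-4I')/I$, which gives

$$\Delta(h^*)-C\tau\ge\frac{Z-8CI'}I .$$

Each of the following three events has probability at least $0.99$.

- **$Z\ge J\lambda/1024$.** The $J$ random cells contribute independent terms to $Z$. Each is bounded by $\lambda$ in absolute value and has mean $\frac14y_j^2(\frac\lambda4-\frac\lambda8)\ge\lambda/512$. Apply Chebyshev's inequality, using that $K$ is large.
- **$8CI'\le J\lambda/2048$.** By (4), $\mathbb EI'\lesssim c_0J\lambda/C$. Apply Markov's inequality, with $c_0$ small.
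- **$I\lesssim n+K\lambda$.** We have $\mathbb EI\le1000n+m+K\lambda$. Apply Markov's inequality.

So there is an absolute $c_2>0$ such that, with probability at least $0.97$,

$$\Delta(h^*)-C\tau\ge c_2\min\{1,K\lambda/n\}.\tag{6}$$

**Step 7: From a learner to a test.** We claim that, for both choices of $\lambda$,

$$3\varepsilon+\frac{16}{\sqrt n}\ge c_2\min\{1,K\lambda/n\}.\tag{7}$$

Suppose not. Given the array of counts, list each group's observations $(j,w)$ in random order and attach independent signs. Conditionally on the instance and on the group totals, this produces independent examples from $\mathcal D_0$ and $\mathcal D_1$. Cell $0$ alone supplies $\mathrm{Poi}(500n)$ examples per group, so both groups have at least $2n$ examples with probability at least $0.99$.

Run the learner on the first $n$ examples of each group. Use the next $n$ of each group to form the empirical mean $\hat{\mathcal E}$ of $(\hat h-X)^2$. Its conditional variance is at most $1/(8n)$, so $|\hat{\mathcal E}-\mathcal E(\hat h)|\le4/\sqrt n$ with probability at least $0.99$. The test accepts if there are enough examples and $\hat{\mathcal E}\le\varepsilon+4/\sqrt n$.

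Under prior $0$, a good predictor has $\mathcal E(\hat h)\le\varepsilon$. The test therefore accepts with probability at least $0.73$.

Under prior $1$, on the event (6), a good predictor satisfies

$$2\mathcal E(\hat h)\ge\Delta(h^*)-C\tau-\varepsilon>2\varepsilon+16/\sqrt n$$

by (1). The test therefore accepts with probability at most $0.25+0.02+0.03=0.30$. This contradicts (5), and proves (7).

Since $\rho\le1$, the larger of the two choices of $\lambda$ equals $c_0\lambda_*$. Combining (7) with (2) gives $\varepsilon\gtrsim r(n,K,C)$. ∎

### A.3 Proof of Lemma 3.1

Put $s_y=n\,\mathcal D(Y=y)$. The data for different labels are independent, with $N_y\sim\mathrm{Poi}(s_y)$. Given $N_y$, the examples with label $y$ are independent draws from the conditional law. In particular, the $\hat\kappa_{y,i}$ are independent, have mean $\kappa_y\in[-1,1]$, and are bounded by $2$ in absolute value.

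For $N_y\ge2$, we have $\operatorname{Var}(\bar\kappa_y\mid N_y)\le12/N_y$. The variable $N_y\mathbf 1\{N_y\ge2\}=N_y-\mathbf 1\{N_y=1\}$ has mean $s_y(1-e^{-s_y})$ and variance at most $4s_y$. The law of total variance gives

$$\mathbb ES=\frac1n\sum_ys_y(1-e^{-s_y})\kappa_y,\qquad\operatorname{Var}S\le\frac{16}n .$$

We also have $\sum_y\Pr(N_y\ge1)\le m$. So if $F_y$ depends only on the examples with label $y$, vanishes when $N_y=0$, and satisfies $|F_y|\le b$, then

$$\operatorname{Var}\Big(\frac1n\sum_yF_y\Big)^{1/2}\le\frac{b\sqrt m}n=\frac{bK\rho}n.\tag{8}$$

**Quartic variant.** Let $\bar T=|\mathbb ES|+24\,\mathbb EQ/\lambda^3$, where $\mathbb EQ=\frac1n\sum_y\Pr(N_y\ge4)\kappa_y^2$. If $h$ is invariant, then $\bar T=0$, which proves part 1.

For $x\ge0$ we have $x\le\lambda+x^4/\lambda^3$. Apply this with $x=s_y|\kappa_y|^{1/2}\ge s_y|\kappa_y|$, and use $\Pr(N_y\ge4)\ge e^{-s_y}s_y^4/24$. The result is

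$$s_ye^{-s_y}|\kappa_y|\le\lambda+\frac{24}{\lambda^3}\Pr(N_y\ge4)\,\kappa_y^2 .$$

Summing over $y$ gives $|\mathbb E\kappa_Y|\le\bar T+K\lambda/n$. Part 2 now follows from Proposition 3.1. Part 3 follows from the variance of $S$, from (8) with $b=4$, and from $\rho/\lambda^3=\lambda$.

**Quadratic variant.** Let $\bar T=|\mathbb EU|-\mathbb EV/\lambda$, and put $\psi_y=e^{-s_y}\phi(Ls_y)$. Then $0\le\psi_y\le1$ and $s_y\psi_y\le1/L$.

Summing against the Poisson probabilities shows that label $y$ contributes

$$s_y(1-e^{-s_y})\kappa_y+s_ye^{-s_y}(\kappa_y+\alpha_y\beta_y)+s_y(\psi_y-e^{-s_y})\alpha_y\beta_y$$

to $n\,\mathbb EU$, and $s_y^2\psi_y\alpha_y^2$ to $n\,\mathbb EV$. Hence

$$\mathbb EU=\mathbb E[\kappa_Y+\psi_Y\alpha_Y\beta_Y],\qquad\mathbb EV=\frac1n\sum_y\psi_ys_y^2\alpha_y^2\le\frac\tau L .$$

If $h$ is invariant, then

$$|\mathbb EU|\le\frac1n\sum_y\psi_ys_y|\alpha_y|\le\frac1n\sum_y\psi_y\Big(\lambda+\frac{s_y^2\alpha_y^2}\lambda\Big)\le\frac{K\lambda}n+\frac{\mathbb EV}\lambda .$$

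This proves part 1. For any $h$, Proposition 3.1 gives

$$\Delta(h)\le|\mathbb EU|+\mathbb E\big[(1-\psi_Y)|\alpha_Y|\big]\le\bar T+\Big(1+\frac1{L\lambda}\Big)\tau .$$

Since $L\lambda\ge2/C$ and $C\ge2$, part 2 follows.

For part 3, the inequality $(2j+2)!\ge(j+2)!\,j!$ gives

$$(j+2)!\,|\phi_j|L^j\le\frac{2(4L)^j}{j!}\le2e^{4L}=2(e+t).$$

So (8) applies to $U-S$ and to $V$ with $b=2(e+t)$. As $\lambda\le5$,

$$\big(\mathbb E(T-\bar T)^2\big)^{1/2}\lesssim\frac1{\sqrt n}+\frac Kn\cdot\frac{(e+t)\rho}\lambda .$$

Finally, $\lambda^2/\rho=\big(1+8t/\log(e+t)\big)^2\gtrsim e+t$, so the last term is $O(K\lambda/n)$. ∎

### A.4 Proof of Theorem 3.2

We first check that the selected $\lambda$ is $O(\lambda_*)$. If $C\ge2$, then

$$\lambda=\min\{\rho^{1/4},\ \sqrt\rho+8/(C\Lambda)\}\le9\lambda_* .$$

If $C<2$, then $1/(C\Lambda)\ge1/(2\log(e+\rho^{-1/2}))\gtrsim\rho^{1/4}$, so $\lambda=\rho^{1/4}\lesssim\lambda_*$.

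To bound the number of examples deterministically, set $T=0$ on any batch that requests more than $50n$ examples from a group. This has probability at most $0.02$. For $c_1$ large, Lemma 3.1 and Chebyshev's inequality show that each batch satisfies $|T(h)-\bar T(h)|\le\theta$ with probability at least $0.9$.

Take $R$ to be a large constant times $\log(2|\mathcal H|/\delta)$. By Hoeffding's inequality and a union bound, the following hold for all $h\in\mathcal H$ with probability at least $1-\delta$:

- the median of $T(h)$ is within $\theta$ of $\bar T(h)$;
- the empirical error on the fresh examples is within $n^{-1/2}$ of $\mathrm{Err}(h)$.

On this event, every invariant $h$ survives, by part 1 of Lemma 3.1. Every survivor has $\bar T(h)\le3\theta$, and so $\Delta(h)\le C\tau+4\theta$ by part 2. The output is therefore $(C,4\theta)$-good. Every predictor is also $(C,1)$-good, which proves the first claim.

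When $|\mathcal H|=2$ and $\delta=\frac14$, the algorithm with parameter $n'$ uses at most $kn'$ examples per group, for an absolute constant $k$. Given $n\ge k$ examples, take $n'=\lfloor n/k\rfloor$. Since $\lambda_*$ is nondecreasing in $n$, we have $r(n',K,C)\le2k\,r(n,K,C)$. If $n<k$, then $r(n,K,C)\gtrsim1$ and any output suffices. ∎

### A.5 Proof of Corollary 4.1

By Theorems 3.1 and 3.2, the best attainable $\varepsilon$ is of order $r(n,K,C)$. It is nonincreasing in $n$, so it remains to invert the rate.

For fixed $C$, we have $\lambda_*\asymp_C\rho^{1/4}$. Hence

$$K\lambda_*/n\asymp_C\min\{K^{3/4}n^{-7/8},\ K^{7/8}n^{-1}\},$$

which gives the second formula.

For the first formula, we may assume that $K$ is large in terms of $\varepsilon$, since otherwise both sides are $\Theta_\varepsilon(1)$. Write $n=xK^{2/3}$ and $q=K^{1/3}/C$. For $n\le K$,

$$\frac{K\lambda_*}n=\min\Big\{f(x),\ \Big(\frac{K^{6/7}}n\Big)^{7/8}\Big\},\qquad f(x)=\max\Big\{x^{-3/4},\ \frac q{x\log(e+qx^{-1/4})}\Big\}.$$

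Multiplying $x$ by $k\ge1$ divides $f$ by a factor between $k^{3/4}$ and $k$. At $x_0=\max\{1,q/\log(e+q)\}$ we have $f(x_0)\asymp1$. This is immediate if $x_0=1$, and otherwise follows from $q^{3/4}\le qx_0^{-1/4}\le q$.

So $K\lambda_*/n$ crosses any fixed level at $n\asymp\min\{x_0K^{2/3},K^{6/7}\}$, with constants depending on the level. This is the stated median. For large $K$, such an $n$ is at most $K$, and the term $n^{-1/2}$ is negligible. ∎

### A.6 Proof of Corollary 4.2

A learner can ignore examples, so we may assume that $16/\sqrt n\le c_2/2$. Use choice (a) in Step 4 of Appendix A.2, with $K\ge n$ so large that Step 6 applies and $K\lambda=c_0K^{1/2}n^{1/4}\ge n$.

Fix smooth densities $f_0,\dots,f_J$ with disjoint supports in $[\frac14,\frac12]$. In each example from cell $j$, replace $y_j$ by an independent draw from $f_j$. The label marginals now have smooth densities.

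The label still determines the cell, so $h^*$ remains invariant under prior $0$. The identity $\mathbb E[Y\mid X,A]=X$ still holds. Step 6 holds with $y_j^2$ replaced by the second moment of $f_j$, which lies in $[\frac1{16},\frac14]$. The test in Step 7 can simulate the extra draws.

Choice (a) has no correction cells, so $\tau=0$ under prior $1$. Step 7 therefore uses the gap requirement only on instances with identical label marginals. If a learner avoided both listed failures with probability at least $3/4$ on every instance, (7) would give $3c\ge c_2/2$. Taking $c=c_2/7$ proves the corollary. ∎
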